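# Learning Two-Layer ReLU Networks Below the Kernel Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labeled data in the unit ball of $\mathbb R^d$ are separated with margin $\gamma$ by a two-layer ReLU network. How long does it take to find a classifier with small test error? Without further assumptions, the best known bound in high dimension is $\mathrm{poly}(d)\,2^{O(1/\gamma)}$, achieved by kernel methods. We show that this exponent is not optimal. For an absolute constant $c>0$, time $\mathrm{poly}(d)\exp(O(\gamma^{-1+c}))$ suffices for every distribution and every width, and the learner tolerates label noise. We obtain the same improvement for agnostic learning of ReLUs and of norm-bounded two-layer networks. Both results come from one approximation theorem: from unlabeled data, one can compute $\exp(O(\varepsilon^{-1+c}))$ features whose span approximates every neuron to error $\varepsilon$ in $L^1$. If the features are chosen before seeing the data, $\exp(\Omega(1/\varepsilon))$ are necessary.

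## 1 Introduction

For two-layer ReLU networks, a margin settles the statistical side of learning: about $1/\gamma^2$ examples suffice, whatever the width. The computational side is much less clear. Liang, Sun and Srikant [1] asked whether small test error can be reached efficiently under this margin condition alone. They gave a polynomial time algorithm for convolutional networks with filters of constant size, and another under an additional kernel-type separability assumption. For fully connected networks and general data, their algorithm takes time of order $n^{d/2}$ on $n$ examples.

Time polynomial in $d$ and $1/\gamma$ is impossible under cryptographic assumptions [2, 3]. The real question is therefore how fast the running time must grow with $1/\gamma$. Kernel methods give $2^{O(1/\gamma)}$ [4], and to our knowledge no published algorithm improves on this exponent for general distributions. The exponent comes from the kink of the ReLU, since a polynomial needs degree $\Omega(1/\gamma)$ to approximate it uniformly to error $\gamma$. This leads to the question studied here: can features adapted to the data always do substantially better?

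We prove that they can. We reduce the exponent from $\gamma^{-1}$ to $\gamma^{-1+c}$ under the distributional assumption of [1], with the same dependence on the noise rate. The proof shows that a neuron is hard to approximate only if many data points lie near its kink. In that case its weight vector satisfies a stable equation, and we turn this equation into new features.

The result has limits. The constant $c$ is small, and we have not optimized it. The learner is improper, is not gradient descent, and may use as many examples as time steps. We also do not determine the optimal exponent: the lower bound we have, for statistical query algorithms, is $\gamma^{-2/3}$.

### 1.1 Relationship to prior work

The closest results and the ideas we borrow fall into five groups.

- *Kernel methods.* Shalev-Shwartz, Shamir and Sridharan [5] agnostically learn halfspaces with margin $\gamma$ in time exponential in $\tilde O(1/\gamma)$. Goel, Kanade, Klivans and Thaler [4] learn a ReLU to excess loss $\varepsilon$ in time $\mathrm{poly}(d)\,2^{O(1/\varepsilon)}$, extend this to two-layer networks, and leave the dependence on $\varepsilon$ open. Daniely, Linial and Shalev-Shwartz [6] prove lower bounds for methods with a fixed feature map.

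- *Subexponential algorithms.* Recent algorithms learn functions of halfspaces in time subexponential in $d$, in the realizable setting [7, 8] and in the agnostic setting on the cube [9]. Their exponents depend on the dimension, and ours does not. Distribution-free separations between learned and fixed features are known for other classes [10, 11].

- *Proper learning.* Under complexity assumptions, properly learning even one ReLU takes time $2^{\Omega(1/\varepsilon^2)}$ [12]. Our agnostic guarantee therefore requires an improper learner.

- *Quantum query algorithms.* Query algorithms yield low-degree polynomials [13], and this has been used for learning [14]. Appendix C applies the transducers of Belovs, Jeffery and Yolcu [15], including their way of saving calls to an expensive oracle. Our algorithm is classical.

- *Localization.* Our partition of the data is an energy-increment argument. Charging entropy against a decrease in covariance follows Eldan's measure decompositions [16] and the reweightings of Barak, Kothari and Steurer [17].

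## 2 Preliminaries

**Networks.** A *neuron* is a function $x\mapsto(w^\top x+\theta)_+$ on the unit ball $\mathbb B^d$, with $\|w\|\le1$ and $|\theta|\le1$. We write

$$\mathcal H=\Big\{\sum_{j=1}^m a_j(w_j^\top x+\theta_j)_+\ :\ m\ge1,\ \sum_j|a_j|\le1,\ \|w_j\|\le1,\ |\theta_j|\le1\Big\}.$$

This class contains the fully connected and the convolutional classes of [1]. Its members are bounded by $2$.

**Norms.** For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a function on a finite list of points, $\|\cdot\|_q$ is the $L^q$ norm under the uniform distribution.

**Computation.** We count operations on real numbers, allowing elementary functions and eigendecompositions. The time bounds also cover the number of examples and the cost of evaluating the predictor. The letter $C$ denotes absolute constants.

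## 3 Assumptions

The first assumption is used for classification and the second for agnostic learning. In both cases $X\in\mathbb B^d$.

**Assumption 1 (Data distribution).** The label $Y$ lies in $\{-1,1\}$, and there are $\gamma\in(0,1]$, $\eta\ge0$ and $h\in\mathcal H$ such that $\mathbb P(Yh(X)<\gamma)\le\eta$.

**Remark:** This is Assumption 3 of [1], with biases allowed. The exceptional examples may be arbitrary.

**Assumption 2 (Loss function).** For every label $y$, the function $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, and it vanishes somewhere in $[-2,2]$. Its values and subgradients can be computed efficiently.

**Remark:** For $|y|\le1$, this covers the absolute loss, the hinge loss, and the rescaled square loss extended linearly outside $[-2,2]$.

## 4 Two-Layer Networks Can Be Learned Faster Than With Kernels

All our upper bounds hold with one absolute constant $c>0$.

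**Theorem 1.** *Under Assumption 1, there is an algorithm that, given $\gamma,\eta$ and $\varepsilon,\delta\in(0,1)$, runs in time*

$$\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))\cdot\exp\big(C\gamma^{-1+c}\big)$$

*and, with probability at least $1-\delta$, returns a classifier with test error at most $48\eta/\gamma+\varepsilon$.*

**Remark:** See Appendix G for the proof. (1) The term $\eta/\gamma$ matches the noise term in the test error bound of [1]. (2) The running time is polynomial in $d$ for $\gamma\ge(\log d)^{-1/(1-c)}$, whereas the kernel bound requires $\gamma=\Omega(1/\log d)$.

The next theorem assumes nothing about the labels.

**Theorem 2.** *Under Assumption 2, there is an algorithm that runs in time $\mathrm{poly}(d,\log(1/\delta))\exp(C\varepsilon^{-1+c})$ and, for every distribution, returns with probability at least $1-\delta$ a predictor $f$ satisfying*

$$\mathbb E\,\ell(f(X),Y)\le\inf_{h\in\mathcal H}\mathbb E\,\ell(h(X),Y)+\varepsilon .$$

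**Corollary 1.** *For every distribution on $\mathbb B^d\times\{-1,1\}$, a randomized classifier with test error at most $\min_{\|w\|\le1}\mathbb P(Yw^\top X<\gamma)+\varepsilon$ can be found, with probability at least $1-\delta$, in time $\mathrm{poly}(d,\log(1/\delta))\exp(C(\gamma\varepsilon)^{-1+c})$.*

**Remark:** Both proofs are in Appendix G. (1) Theorem 2 improves on [4] even for a single ReLU. (2) At fixed $\varepsilon$, Corollary 1 improves on [5] with no loss in the error guarantee.

## 5 How Many Features Does It Take to Approximate Every Neuron?

The results above rest on the following statement, which involves no labels.

**Theorem 3 (Approximation).** *Given points $x_1,\dots,x_N\in\mathbb B^d$, Algorithm 1 runs in time $\mathrm{poly}(N,d,\log(1/\delta))\exp(C\varepsilon^{-1+c})$ and returns a linear space $V\subseteq\mathbb R^N$ of dimension at most $\exp(C\varepsilon^{-1+c})$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

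$$\min_{p\in V}\ \frac1N\sum_{n=1}^N|h(x_n)-p_n|\le\varepsilon .$$

**Remark:** The proof occupies Appendices A–F. The dimension bound does not depend on $N$ or $d$.

> **Algorithm 1: Feature construction** (with $K$ slightly smaller than $1/\varepsilon$)
>
> 1. Project the points onto their top $K^3$ principal directions.
> 2. Partition them into at most $e^K$ regular cells and a small remainder (Appendix A).
> 3. On each part, take all polynomials of degree at most $6K$.
> 4. On each regular cell, add the features of Lemma 5 (Appendix E).
> 5. Return the span of the real and imaginary parts of all these functions, each extended by zero outside its part.

## 6 The Learning Algorithm

### 6.1 Algorithm

Let $T=w^\top x+\theta$. Polynomials of degree $O(K)$ approximate $|T|$ to error $1/K$, and the error is much smaller away from $T=0$. If few points of a cell lie near the kink, step 3 already gains a polynomial factor.

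Suppose instead that many points lie near the kink. Then $|\mathbb Ee^{\mathrm iuT}|$ is large at some high frequency $u$. Consider the map

$$y\ \longmapsto\ y-\frac{\Sigma^{-1}\,\mathbb E\big[x\,e^{\mathrm iuy^\top x}\big]}{\mathrm iu\,\mathbb Ee^{\mathrm iuw^\top x}},$$

where $\Sigma$ is the covariance of the centered cell. The vector $w$ is nearly a fixed point of this map. On a regular cell the Jacobian at $w$ is small, so the map removes most of the noise from a random sketch of $w$. We use it twice (Appendix E). The first use places $w$, along the directions of largest variance, near a member of a short list. The second use handles the directions of intermediate variance.

What remains has variance $O(K^{-1.51})$. We split it into a part with light tails, where Taylor polynomials work, and a part that is a derivative of the top eigenvalue of a known matrix (Appendix D).

The second use of the map and the eigenvalue derivative have a common form. In both, the unknown linear function equals $\phi^\top B_x\phi$, where $B_x$ is known and $\phi$ is a stable ground state that depends on $w$. Appendix C converts any such representation into few features.

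### 6.2 Performance and Complexity Analysis

The features exist only on the points from which they were computed. The predictor therefore stores $n$ labeled and $n-1$ unlabeled examples. On a new input, it runs Algorithm 1 on all $2n$ points, fits the labeled half by convex optimization over $V$, and outputs the fitted value at the new point. Taking $n$ polynomial in $\dim V$ and $1/\varepsilon$ gives Theorem 2. Boosting this learner at accuracy $\gamma/8$ gives Theorem 1.

### 6.3 Discussion: Limits on Further Improvement

**Proposition 1.**

1. *Let $d\ge C/\varepsilon$. If one space of functions on $\mathbb B^d$ approximates every neuron to $L^1$ error $\varepsilon$ under every distribution, then its dimension is $\exp(\Omega(1/\varepsilon))$.*
2. *Under Assumption 1 with $\eta=0$ and $d=\Theta(\gamma^{-2/3})$, a statistical query algorithm with test error below $1/4$ needs $\exp(\Omega(\gamma^{-2/3}))$ queries or tolerance $\exp(-\Omega(\gamma^{-2/3}))$.*

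**Remark:** Both parts follow quickly from known results, as shown in Appendix H. By part 1, the dependence on the data in Theorem 3 is necessary.

## 7 Conclusions

For two-layer ReLU networks, the kernel exponent is not the true cost of learning. Features computed from unlabeled data lower it by a polynomial factor on every distribution. Two questions remain open. Is $\gamma^{-2/3}$ the right exponent? And can gradient descent on a network find features that are as good?

## A Partitioning the Data

### A.1 Conventions

Fix a small constant $c_0>0$, let $K$ be a large multiple of $4$, and put

$$\alpha=K^{-c_0},\qquad s=\lceil K/\alpha\rceil,\qquad \kappa_0=\alpha^{-2}/K,\qquad\kappa_1=K^{-1.28},\qquad\kappa_2=K^{-1.51}.$$

We write $A\lesssim B$ if $A\le\alpha^{-C}B$, where $C$ depends neither on $c_0$ nor on any running index. This notation absorbs constants and powers of $\log K$. We use finitely many such estimates, so we can choose $c_0$ to make every hidden factor at most $K^{0.0001}$.

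A space of complex functions is *small* if its dimension is $\exp(O(K\log K))$ and we can compute it in time $\mathrm{poly}(N)\exp(O(K\log K))$. The span of the products of two small spaces is small. So is a sum of $\exp(O(K\log K))$ small spaces.

By rescaling and the identity $t_+=(t+|t|)/2$, it suffices to approximate $|T|$ for $T=w^\top x+\theta$, where $\|x\|\le1/2$, $\|w\|\le1$ and $|\theta|\le1/2$. Projecting onto the top $K^3$ eigenvectors of the second moment matrix changes $T$ by at most $K^{-3/2}$ in $L^2$. We therefore assume $d\le K^3$.

A *cell* is a subset of the list of points. Within a cell, $\mathbb E$ and $\mathbb P$ refer to the uniform distribution, and primes denote independent copies. We translate the cell so that $\mathbb Ex=0$, absorbing the shift into $\theta$. Then $\|x\|\le1$ and $|T|\le1$. With $\Sigma=\mathbb Exx^\top$, define for $i=0,1,2$

$$G_i=\Sigma+\kappa_iI,\qquad A_i=\sqrt{\kappa_i}\,G_i^{-1/2},\qquad z_i=A_ix,\qquad W_i=G_i^{-1/2}(xx^\top-\Sigma)G_i^{-1/2}.$$

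The matrix $A_i$ is a contraction. The covariance $\Sigma_i=\mathbb Ez_iz_i^\top$ satisfies

$$\Sigma_i\preceq\kappa_iI,\qquad\|\Sigma_i\|_F^2\le\kappa_i,\qquad z_iz_i^\top=\Sigma_i+\kappa_iW_i .$$

A *cloud* is a set $\{x':\pm z_1^\top z_1'\ge t\}$, where $x$ is a fixed point of the cell and $t\in\mathbb R$.

### A.2 Regular cells

Call a cell *regular* if it has the following three properties.

- **(R1)** $\mathbb E\exp((v^\top x)^2/\kappa_0)\le2$ for every unit vector $v$.
- **(R2)** $\|\mathbb E[fW_i]\|_F^2\lesssim\mathbb E|f|^2/(\kappa_iK)$ for every complex function $f$ and $i=0,1,2$.
- **(R3)** $\|\mathbb E[z_1z_1^\top\mid B]\|_F^2\lesssim\kappa_1$ for every cloud $B$ with $\mathbb P(B)\ge\exp(-K^{0.2})$.

Property (R1) gives $\Sigma\preceq\kappa_0I$. By the Donsker–Varadhan inequality, it also gives, for every probability density $\omega$,

$$\|\mathbb E[\omega x]\|^2\le\kappa_0(1+\mathbb E[\omega\log\omega]).\tag{1}$$

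Since $\mathbb Ex=0$, a weight with $0\le\omega\le e^p$ and $\mathbb E\omega\le1$ can be normalized by adding a constant. For $p\ge1$ it therefore satisfies $\|\mathbb E[\omega x]\|^2\lesssim p/K$. Finally, (R1) gives

$$\mathbb P(|z_i^\top z_i'|\ge t)\le2e^{-t^2/\kappa_0},\qquad\|z_i^\top z_i'\|_q\le C\sqrt{q\kappa_0}.\tag{2}$$

**Lemma 1.** *In time $\mathrm{poly}(N,e^K,\log(1/\delta))$ we can partition the points into at most $e^K$ cells and a remainder of mass at most $\alpha$. With probability at least $1-\delta$, all these cells are regular.*

**Proof:** Give a cell the potential

$$\operatorname{Tr}\Sigma+\sum_{i=0}^2\kappa_i\log\det(I+\Sigma/\kappa_i)\in[0,1].$$

Let $B$ be a subset of relative size $p$ and mean $m_B$. Let $\mathcal D_i(B)$ be the sum of $t-\log(1+t)$ over the eigenvalues $t$ of $\mathbb E[W_i\mid B]$. These eigenvalues lie in $(-1,1/p]$.

Split the cell into $B$ and its complement. The covariance of each part is dominated by its second moment matrix, and these matrices average to $\Sigma$. Hence the average potential falls by at least $p\,(\|m_B\|^2+\sum_i\kappa_i\mathcal D_i(B))$. The entropy of the split is at most $p\log(e/p)$.

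Start with a single cell. Split any cell of mass at least $e^{-K}$ along any *candidate* $B$ that violates

$$\|m_B\|^2+\sum_i\kappa_i\mathcal D_i(B)\le\frac{\log(e/p)}{\alpha K}.\tag{3}$$

There are three kinds of candidates.

1. For each $r\le17K$, draw $\lceil e^{18K}\log(2N/\delta)\rceil$ random $r$-tuples from the cell. Take all halfspaces whose normal is the average of a tuple.
2. For each $i$, let $f_i=\langle M_i,W_i\rangle$, where $M_i$ is a top unit eigenvector of the covariance of $W_i$. Take all sets $\{\pm f_i\ge t\}$.
3. Take all clouds.

At most $2N$ cells are examined. The final partition has entropy at most $\alpha K$, so the cells of mass below $e^{-K}$ have total mass at most $\alpha$. They form the remainder. In every other cell, all candidates satisfy (3).

*Proof of (R1).* Suppose that some subset $B$, not necessarily a candidate, has $\rho=\|m_B\|$ with $\rho^2>C\log K\cdot\log(e/p)/(\alpha K)$. Put $r=\lceil16/\rho^2\rceil$. A random $r$-tuple lies in $B$ with probability $p^r\ge e^{-17K}$. Given this event, its average is within $\rho/2$ of $m_B$ with probability at least $3/4$.

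Thus, except with probability $\delta/(2N)$, some tuple has a unit direction $v$ with $v^\top m_B\ge\rho/2$. The candidate $\{v^\top x\ge\rho/4\}$ then has relative size at least $p\rho/4\ge p/(4\sqrt K)$, and its mean has norm at least $\rho/4$. For large $C$ this violates (3). So no such $B$ exists. Applying this to halfspaces gives $\mathbb P(v^\top x\ge t)\le\exp(1-\alpha Kt^2/(C\log K))$ for all unit $v$ and $t\ge0$, and (R1) follows.

*Proof of (R2).* We must show that $\vartheta=\mathbb Ef_i^2\lesssim1/(\kappa_iK)$, and we may assume $\vartheta\ge1$. Since $|f_i|\le K^2$, integrating the tail gives a set $B=\{\pm f_i\ge t\}$ with $t\in[1/2,K^2]$ and $pt^2\ge\vartheta/(C\log K)$. In particular, $p\ge K^{-5}$ and $\|\mathbb E[W_i\mid B]\|_F\ge t$. On $(-1,1/p]$ we have $y-\log(1+y)\ge py^2/4$. Hence $\mathcal D_i(B)\ge pt^2/4$, and (3) gives the claim.

*Proof of (R3).* We have $\|\mathbb E[W_1\mid B]\|_F^2\le C(\mathcal D_1+\mathcal D_1^2)$, and (3) gives $\kappa_1\mathcal D_1\lesssim K^{-0.8}$. Therefore

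$$\|\Sigma_1+\kappa_1\mathbb E[W_1\mid B]\|_F^2\lesssim\kappa_1+K^{-1.6}\lesssim\kappa_1.\qquad\square$$

From now on we work in a regular cell.

## B Inner Products Are Rarely Large

We need to improve on (2) for $z_1$. If its inner products had heavy tails, a noisy copy of $z_1$ would reveal more about $z_1$ than (1) allows.

**Lemma 2.** *Let $b_0=K^{-0.5}$ and $b_1=(\kappa_1/K)^{1/4}=K^{-0.57}$. For $i=0,1$ and $2\le q\le K^{0.1}$, we have $\|z_i^\top z_i'\|_q\lesssim\sqrt q\,b_i$.*

**Proof:** The case $i=0$ is (2). Write $z=z_1$ and $\kappa=\kappa_1$. We may round $q$ up to an even integer and assume $\beta=\|z^\top z'\|_q\ge1/K$. By dyadic pigeonholing, there is $r\in[\beta/2,1]$ such that

$$S=\{x:\ r^q\le\mathbb E_{z'}(z^\top z')^q\le2r^q\}$$

has probability at least $\exp(-Cq\log K)$. Define

$$F(y)=r^{1-q}\,\mathbb E\big[z'(y^\top z')^{q-1}\big].$$

On $S$ we have $z^\top F(z)\ge r$.

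**(1) Derivatives of $F$.** Fix $x\in S$. For $0\le l<q$,

$$\|\nabla^lF(z)\|\le(q/r)^l\,\big\|\mathbb E[\omega_l\,z'^{\otimes(l+1)}]\big\|,\qquad\omega_l=(z^\top z'/r)^{q-1-l}.$$

The layer-cake formula writes $\omega_l$ as a signed integral of indicators of clouds. The coefficients have total mass at most $2(2K)^q$. When weighted by the probabilities of the clouds, they have mass $\mathbb E|\omega_l|\le2$. Clouds of probability below $K^{-10q}$ therefore contribute at most $K^{-8q}$.

Let $B$ be any other cloud, and put $\rho=(50q\kappa_0\log K)^{1/2}$. For $l=0$, inequality (1) gives $\|\mathbb E[z'\mid B]\|^2\lesssim q/K$. For $l\ge1$, inequality (2) and (R3) give

$$\big\|\mathbb E[z'^{\otimes(l+1)}\mid B]\big\|^2=\mathbb E_{B\times B}(z'^\top z'')^{l+1}\le\rho^{l-1}\|\mathbb E[z'z'^\top\mid B]\|_F^2+2K^{-30q}\lesssim\rho^{l-1}\kappa .$$

Thus $\|F(z)\|^2\lesssim q/K$, and $\|\nabla^lF(z)\|^2\lesssim(q/r)^{2l}\rho^{l-1}\kappa$ for $l\ge1$.

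**(2) A noisy observation.** Let $x$ be uniform on $S$. Put $y=z+g/\sqrt\tau$, where $g$ is standard Gaussian and $\tau=q\kappa K/r^2$. Let $\hat F(y)=\mathbb E_{g'}F(y+\mathrm ig'/\sqrt\tau)$. The Hermite expansion gives $\mathbb E[\hat F(y)\mid x]=F(z)$ and

$$\mathbb E\big[\|\hat F(y)\|^2\mid x\big]=\sum_l\frac{\|\nabla^lF(z)\|^2}{l!\,\tau^l}\lesssim\frac qK+\kappa\sum_{l\ge1}\Big(\frac q{\kappa K}\Big)^l\rho^{l-1}\lesssim\frac qK .$$

The last step uses $\rho q/(\kappa K)\lesssim K^{-0.07}$.

The mutual information between $x$ and $y$ is at most $\tau/2$. The posterior of $x$ therefore has expected relative entropy at most $\tau/2+Cq\log K$ with respect to the cell. By (1), $\mathbb E\|\mathbb E[z\mid y]\|^2\lesssim(\tau+q)/K$. The Cauchy–Schwarz inequality now gives

$$r^2\le\Big(\mathbb E\big[\mathbb E[z\mid y]^\top\hat F(y)\big]\Big)^2\lesssim\frac qK\cdot\frac{\tau+q}K=\frac{q^2\kappa}{r^2K}+\frac{q^2}{K^2}.$$

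Hence $\beta\le2r\lesssim\sqrt q\,b_1+q/K\lesssim\sqrt q\,b_1$. $\square$

## C From Stable Ground States to Features

In the next lemma, the space $\mathcal W$ is constructed without knowing $\phi$ or $H$.

**Lemma 3.** *Suppose we are given real symmetric $D\times D$ matrices $B_x$, a space $\mathcal L$ of such matrices of dimension $D_0$, and numbers $\mu,\nu>0$ and $0<u\le s$. Put*

$$R=(1+s\mu/\alpha^2)\log(2D_0)+(1+s\nu/\alpha^2)\log(2D).$$

*In time $\mathrm{poly}(N,K)e^{O(R)}$ we can compute a space $\mathcal W$ of dimension $e^{O(R)}$ with the following property. Let $\phi\in\mathbb R^D$ be a unit vector, and let $H\in\mathcal L$ satisfy $0\preceq H\preceq I$ and $H\phi=0$. Suppose that*

$$B_x\phi=t_x\phi+H^{1/2}y_x+r_x,\qquad r_x\perp\phi,\quad|t_x|\le s,\quad\mathbb E\|y_x\|^2\le\mu^2,\quad\mathbb E\|r_x\|^2\le\nu^2 .$$

*Then some $f\in\mathcal W$ satisfies $|f|\le1$ and $\|f-e^{\mathrm iut_x}\|_2\le\alpha$.*

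**Proof:** **(1) A unitary that depends only on $x$.** Let $J=\lceil s^3/\alpha\rceil$ and $\Delta=u/J$. Given $\Phi_0$ and $g_k,g_k'$ in $\mathbb C^D$ for $1\le k\le J$, define $\Phi_k$ by

$$\Phi_k-\Phi_{k-1}=\mathrm i\Delta(B_x\bar\Phi_k-g_k-g_k'),\qquad\bar\Phi_k=(\Phi_k+\Phi_{k-1})/2 .$$

Put

$$p_k^\pm=\sqrt{\Delta/2}\,\big(\sqrt\mu\,\bar\Phi_k\pm\mathrm ig_k/\sqrt\mu\big),\qquad q_k^\pm=\sqrt{\Delta/2}\,\big(\sqrt\nu\,\bar\Phi_k\pm\mathrm ig_k'/\sqrt\nu\big).$$

Since $B_x$ is symmetric,

$$\|\Phi_k\|^2-\|\Phi_{k-1}\|^2=\|p_k^-\|^2-\|p_k^+\|^2+\|q_k^-\|^2-\|q_k^+\|^2 .$$

Thus $(\Phi_0,p^-,q^-)$ and $(\Phi_J,p^+,q^+)$ have equal norms. If the first tuple vanishes, so does the second, and then $g=g'=0$. By counting dimensions, the map from the first tuple to the second is a unitary $U_x$ on $(\mathbb C^D)^{2J+1}$. Extend $U_x$ by $-I$ on an auxiliary copy of the $p$-coordinates.

**(2) A special solution.** Let $\omega=(1+\mathrm i\Delta t_x/2)/(1-\mathrm i\Delta t_x/2)$, so that $|\omega^J-e^{\mathrm iut_x}|\le\alpha/2$. The recursion is solved by

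$$\Phi_k=\omega^k\phi,\qquad\bar\Phi_k=c_k\phi,\qquad g_k=c_kH^{1/2}y_x,\qquad g_k'=c_kr_x,$$

where $|c_k|\le1$. Append to $p_k^\pm$ the auxiliary component $\mp\mathrm ic_k\sqrt{\Delta/(2\mu)}\,(I-H)^{1/2}y_x$, and call the result $\hat p_k^\pm$. The reflections

$$O=\begin{pmatrix}I-2H&2\sqrt{H-H^2}\\2\sqrt{H-H^2}&2H-I\end{pmatrix},\qquad O'=2\phi\phi^\top-I$$

satisfy $O\hat p_k^+=\hat p_k^-$ and $O'q_k^+=q_k^-$. Moreover, $\mathbb E\|\hat p^-\|^2\le s\mu$ and $\mathbb E\|q^-\|^2\le s\nu$.

**(3) Removing the unknown vectors.** This step follows [15]. Let $N_2=\lceil8s\nu/\alpha^2\rceil$, and let $N_1$ be the least multiple of $N_2$ that is at least $8s\mu/\alpha^2$. Take the direct sum of $N_1$ copies of the $\Phi$-space, one copy of the $\hat p$-space, and $m=N_1/N_2$ copies of the $q$-space.

Define a unitary $\Xi$ in $N_1$ rounds. Round $n$ applies $U_x$ to the $n$-th $\Phi$-copy, the $\hat p$-copy, and the $q$-copy numbered $n\bmod m$. It then applies $O$ to the $\hat p$-copy. After every $m$ rounds, apply $O'$ to all $q$-copies.

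Let $\xi$ be the unit vector with $\phi/\sqrt{N_1}$ in every $\Phi$-copy and zero elsewhere. Let $\xi'$ have $\hat p^-/\sqrt{N_1}$ in the $\hat p$-copy, $q^-/\sqrt{N_1}$ in every $q$-copy, and zero elsewhere. By part (2), $\Xi(\xi+\xi')=\omega^J\xi+\xi'$. Hence $f(x)=\xi^\top\Xi\,\xi$ satisfies $|f|\le1$ and

$$\mathbb E|f-\omega^J|^2\le\mathbb E\|\xi'\|^2\le\frac{s\mu}{N_1}+\frac{s\nu}{N_2}\le\frac{\alpha^2}4 .$$

**(4) Counting features.** Let $S$ act as $2\sqrt{H-H^2}$ on the auxiliary coordinates and as the identity elsewhere. It fixes $\xi$ and commutes with $U_x$ and $O'$. Also,

$$OS=S\tilde O,\qquad\tilde O=\begin{pmatrix}I-2H&4(H-H^2)\\I&2H-I\end{pmatrix}.$$

So replacing $O$ by $\tilde O$ does not change $f$. It follows that $f(x)$ is a polynomial of degree at most $2N_1$ in the coordinates of $H$ and at most $2N_2+2$ in those of $\phi$. Its $e^{O(R)}$ coefficients are functions of $x$, and we compute them by expanding the product. Let $\mathcal W$ be their span. $\square$

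## D Directions of Small Variance

**Lemma 4.** *There is a small space that, for every $\|v\|\le6$ and every integer $1\le u\le s$, contains a function within $2\alpha$ of $e^{\mathrm iuv^\top z_2}$ in $L^1$.*

**Proof:** Write $z=z_2$, $k=\lceil\sqrt K\rceil$ and $b=k/(200s)$. Define

$$\mathbf z=(1,z)^{\otimes k},\qquad\psi=\big(\mathbb E\mathbf z\mathbf z^\top+(b/6)^{2k}I\big)^{-1/2}\mathbf z .$$

Then $\mathbb E\psi\psi^\top\preceq I$ and $\|\psi\|^2\le e^{O(k\log K)}$. For $y\in\mathbb R^d$, let $M(y)$ be the direct sum of $\mathbb E[(y^\top z)\psi\psi^\top]$ and its negative. Its top eigenvalue is $\lambda(y)=\|M(y)\|$.

Bessel's inequality gives $\sum_lM(e_l)^2\preceq I$. Under this condition, a Gaussian series of $D\times D$ matrices has expected squared norm at most $2+2\log(2D)$ [18, Section 4.1]. So for standard Gaussian $g$,

$$\mathbb E\lambda(g)^2\le\Gamma^2,\qquad\Gamma^2=O(k\log K).$$

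Choose measurably a top unit eigenvector $\phi_y$ of $M(y)$ lying in one of the two summands. Put $m_y=(\phi_y^\top M(e_l)\phi_y)_l$. At almost every $y$, we have $m_y=\nabla\lambda(y)$. Since $m_y=\pm\mathbb E[(\phi_y^\top\psi)^2z]$, the remark after (1) gives

$$\|m_y\|^2\lesssim k/K.\tag{4}$$

**(1) Splitting $v$.** Put $\sigma=b/\Gamma$ and $\bar\lambda(y)=\mathbb E\lambda(y+\sigma g)$. This function is smooth, even and convex. Let $v'$ minimize $\frac12\|v-v'\|^2+\bar\lambda(v')/b$. Then

$$v-v'=\frac1b\,\mathbb E\,m_{v'+\sigma g},\qquad\|v'\|\le6,\qquad\lambda(v')\le\bar\lambda(v')\le19b.\tag{5}$$

The last bound comes from comparing the objective with its value at $0$.

**(2) The part with light tails.** Let $L=v'^\top z$ and $\beta=\max(b,\|L\|_{2k})$. For $j\le k$, we can write $L^j=q_j^\top\psi$ with $\|q_j\|^2\le\mathbb EL^{2j}+b^{2k}\le2\beta^{2j}$. Here we used $b\le1$ and $j\le k$ to get $b^{2k}\le\beta^{2j}$. Therefore

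$$\mathbb EL^{2k}=q_{k-1}^\top\,\mathbb E[L\psi\psi^\top]\,q_k\le38\,b\,\beta^{2k-1},$$

and $\beta\le38b$. The Taylor polynomial of $e^{\mathrm iuL}$ of degree $2k-1$ thus has $L^1$ error at most $(38sb)^{2k}/(2k)!\le\alpha$.

**(3) Stability of the ground state.** If $\lambda\equiv0$, then $v=v'$ and we are done. Otherwise $\lambda>0$ almost everywhere. Put

$$H_y=\frac{\lambda(y)I-M(y)}{2\lambda(y)},\qquad\xi_{y,l}=M(e_l)\phi_y-m_{y,l}\,\phi_y .$$

Then $0\preceq H_y\preceq I$ and $H_y\phi_y=0$. For $\chi\perp\phi_y$, evaluate the Rayleigh quotients of $M(y\pm te_l)$ at $\phi_y\pm t\chi$. This gives

$$\liminf_{t\to0}\frac{\lambda(y+te_l)^2+\lambda(y-te_l)^2-2\lambda(y)^2}{t^2}\ \ge\ 8\lambda(y)\big(\chi^\top\xi_{y,l}-\lambda(y)\,\chi^\top H_y\chi\big).$$

The supremum of the right side over $\chi$ is $2\|H_y^{-1/2}\xi_{y,l}\|^2$, read as $+\infty$ if $\xi_{y,l}$ is outside the range of $H_y$.

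Since $\lambda^2$ is convex, the difference quotients are nonnegative. Take $y=v'+\sigma g$. Fatou's lemma and Gaussian integration by parts give

$$2\,\mathbb E\sum_l\|H_y^{-1/2}\xi_{y,l}\|^2\le\frac1\sigma\,\mathbb E\big[g^\top\nabla(\lambda^2)(y)\big]\le\frac2\sigma\,\mathbb E[\lambda(y)\lambda(g)]\le40\Gamma^2 .$$

By Carathéodory's theorem, we can replace the law of $y$ by a law on $d+2$ points $y_j$ with probabilities $p_j$, preserving both this bound and the identity in (5).

**(4) Applying Lemma 3.** Take

$$\phi=\bigoplus_j\sqrt{p_j}\,\phi_{y_j},\qquad H=\bigoplus_jH_{y_j},\qquad B_x=\bigoplus_jM(z)/b .$$

Let $\mathcal L$ consist of the block-diagonal matrices whose blocks lie in the span of $I,M(e_1),\dots,M(e_d)$. Neither $B_x$ nor $\mathcal L$ depends on $v$. The decomposition required by Lemma 3 holds with $t_x=(v-v')^\top z$ and

$$y_x=\bigoplus_j\frac{\sqrt{p_j}}b\,H_{y_j}^{-1/2}\sum_l(e_l^\top z)\,\xi_{y_j,l},\qquad r_x=\bigoplus_j\sqrt{p_j}\,\Big(\frac{m_{y_j}^\top z}b-t_x\Big)\phi_{y_j}.$$

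Using $\Sigma_2\preceq\kappa_2I$, part (3) and (4), we obtain

$$\mathbb E\|y_x\|^2\le\frac{20\kappa_2\Gamma^2}{b^2}\lesssim K^{-0.01},\qquad\mathbb E\|r_x\|^2\lesssim\frac{\kappa_2k}{Kb^2}\lesssim K^{-1.01}.$$

So we may take $\mu=K^{-0.004}$ and $\nu=K^{-0.504}$. Since $\log D_0=O(\log K)$ and $\log D=O(\sqrt K\log K)$, we have $R=O(K\log K)$. Multiplying the bounded approximation of $e^{\mathrm iut_x}$ by the polynomial from part (2) proves the lemma. $\square$

## E Neurons With Many Points Near the Kink

Put $U_i=\lceil200\,\alpha^{-2}\kappa_{i+1}^{-1/2}\rceil$ for $i=0,1$. Then $U_0\le U_1\lesssim K^{0.755}$.

**Lemma 5.** *There is a small space with the following property. If $T=w^\top x+\theta$ satisfies $\mathbb P(|T|\le1/U_1)>\alpha$, then for every integer $1\le u\le s$ the space contains a function within $3\alpha$ of $e^{\mathrm iuT}$ in $L^1$.*

### E.1 A denoising map

Fix $i\in\{0,1\}$. Write $z=z_i$, $\kappa=\kappa_i$, $\kappa'=\kappa_{i+1}$, $b=b_i$ and $U=U_i$. Suppose that

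$$w=w_i+A_iv,\qquad\|v\|\le4,$$

where $w_i$ is known.

**The frequency.** The Fejér kernel of order $U$ is nonnegative, and it is at least $U/2$ on $[-1/U,1/U]$. Hence $\sum_{|n|<U}|\mathbb Ee^{\mathrm inT}|\ge\alpha U/2$. The terms with $|n|\le\alpha U/10$ contribute at most $\alpha U/4$. So there is an integer $u_*\in[\alpha U/10,U]$ for which $f=e^{\mathrm iu_*w^\top x}$ satisfies $|\mathbb Ef|\ge\alpha/8$. Choose $\beta$ from a fixed complex grid of polynomial size, with $|\beta-\mathbb Ef|\le K^{-9}$. Then $|\beta|\ge\alpha/10$.

**The map.** Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\kappa'$. Its rank is at most $1/\kappa'$, and $\tilde x=\Sigma^{-1/2}Px$ is isotropic on its range. Write $\exp_m$ for the Taylor polynomial of $\exp$ of degree $m$, and define

$$F(y)=\mathbb E[\tilde xz^\top]\,y-\frac1{\mathrm iu_*\beta}\,\mathbb E\Big[\tilde x\;e^{\mathrm iu_*w_i^\top x}\exp_{K/2}(\mathrm iu_*y^\top z)\Big].$$

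This polynomial depends on $w$ only through $(w_i,u_*,\beta)$.

Put $f_j=e^{\mathrm iu_*w_i^\top x}\exp_{K/2-j}(\mathrm iu_*v^\top z)$. Since $4u_*\le K^{0.8}$, we have $|f_j-f|\le e^{-K}$ for $j\le K/4$, and $|f_j|\le e^{K^{0.8}}$ for all $j\le K/2$. By Bessel's inequality,

$$\|F(v)-\Sigma^{1/2}PA_iv\|\le\frac2{u_*|\beta|}\le\sqrt{\kappa'}.\tag{6}$$

We also record an elementary fact. If a real vector $y$ in the range of $P$ satisfies $\|y-\Sigma^{1/2}PA_iv\|\le m\sqrt{\kappa'}$, then

$$w=w_i+\Sigma^{-1/2}y+A_{i+1}v^+,\qquad\|v^+\|^2\le2\|v\|^2+2m^2.\tag{7}$$

To check this, use $A_{i+1}^{-2}=I+\Sigma/\kappa'$. This matrix is at most $2\Sigma/\kappa'$ on the range of $P$ and at most $2I$ on its complement.

**The sketch.** For each coordinate $l$, let $t_l$ be the least power of two that is at least $\min(32/|v_l|,8d)$. Let $\zeta$ equal $\operatorname{sgn}(v_l)\,t_le_l$ with probability $|v_l|/t_l$, and let it be zero with the remaining probability. These probabilities are valid because $\|v\|\le4$. We have $\mathbb E\zeta=v$ and $\mathbb E\zeta\zeta^\top\preceq64I$, and $\zeta$ lies in a fixed alphabet $\mathcal A$ of size $\mathrm{poly}(K)$.

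Let $\zeta_1,\dots,\zeta_K$ be independent copies of $\zeta$. Let $\hat F(\zeta_1,\dots,\zeta_K)$ be the symmetric polynomial that is affine in each argument and agrees with $F$ on the diagonal. Expanding around $v$ gives the Hoeffding decomposition

$$\hat F=\sum_j\frac1{j!\binom Kj}\sum_{|S|=j}\nabla^jF(v)\big[(\zeta_l-v)_{l\in S}\big].$$

Its terms are orthogonal. Therefore $\mathbb E\hat F=F(v)$, and

$$\mathcal E_i:=\mathbb E\|\hat F-F(v)\|^2\le\sum_{j=1}^{K/2}\frac{(128/K)^j}{j!}\,\|\nabla^jF(v)\|^2,\tag{8}$$

where all derivatives are measured in the Euclidean tensor norm.

**Claim 1.** *We have $K\mathcal E_0\lesssim K^{-0.30}$ and $K\mathcal E_1\lesssim K^{-0.005}$.*

**Proof:** Put $\lambda=1/(\kappa'K)$, so that $128u_*^2/K\lesssim\lambda$. We bound $K$ times each term of (8).

*The term $j=1$.* Up to an error of $K^{-7}$, we have $\nabla F(v)=-\beta^{-1}\mathbb E[(f-\mathbb Ef)\tilde xz^\top]$. The vectors $\tilde x$ and $z$ are images of $G_{i+1}^{-1/2}x$ under matrices of norm at most $\sqrt2$ and $\sqrt\kappa$. By (R2) for $W_{i+1}$, this term is $\lesssim\kappa\lambda$.

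*Higher terms.* For $j\ge2$, the term equals

$$\frac{128}{|\beta|^2}\cdot\frac{(128u_*^2/K)^{j-1}}{j!}\,\big\|\mathbb E[f_j\,\tilde x\otimes z^{\otimes j}]\big\|^2.\tag{9}$$

*The term $j=2$.* Substitute $zz^\top=\Sigma_i+\kappa W_i$, and apply (R2) to each coordinate of $f_2\tilde x$. The squared norm in (9) is then $\lesssim\kappa+\kappa^2/(\kappa'\kappa K)\lesssim\kappa\lambda$. So this term is $\lesssim\kappa\lambda^2$.

*The terms $j\ge3$.* Since $\mathbb E(\tilde x^\top\tilde x')^2\le1/\kappa'$, the squared norm in (9) satisfies

$$\mathbb E\big[f_j\overline{f_j'}\,(\tilde x^\top\tilde x')(z^\top z')^j\big]\le\|f_j\|_\infty^2\,\kappa'^{-1/2}\,\|z^\top z'\|_{2j}^j .$$

Suppose first that $j\le K^{0.05}$. Put $q=\lceil10j\log K\rceil$, and truncate $|z^\top z'|$ at $e\|z^\top z'\|_q$. This level is exceeded with probability at most $K^{-10j}$. Using $\mathbb E(z^\top z')^2\le\kappa$ and Lemma 2, we get

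$$\|z^\top z'\|_{2j}^{2j}\le2\kappa\,(L\sqrt j\,b)^{2j-2},$$

where $L\lesssim1$ does not depend on $j$. We have $\lambda b\le K^{-0.06}$ and $j^{j/2}\le j!$. These terms are therefore dominated by a geometric series, and their sum is $\lesssim\sqrt{\kappa/\kappa'}\,(\lambda b)^2$.

For $j>K^{0.05}$, use (2) instead. Since $\lambda\sqrt{\kappa_0/j}\lesssim K^{-0.015}$, the term is at most $K^{2-0.01j}\|f_j\|_\infty^2$. The sum of these terms is negligible, because $\|f_j\|_\infty\le2$ for $j\le K/4$ and $\|f_j\|_\infty\le e^{K^{0.8}}$ beyond.

Altogether, $K\mathcal E_i\lesssim\kappa\lambda^2+\sqrt{\kappa/\kappa'}\,(\lambda b)^2$. Up to hidden factors, the values are as follows.

| $i$ | $\kappa$ | $\kappa'$ | $\lambda$ | $b$ | $\kappa\lambda^2$ | $\sqrt{\kappa/\kappa'}\,(\lambda b)^2$ |
|---|---|---|---|---|---|---|
| $0$ | $K^{-1}$ | $K^{-1.28}$ | $K^{0.28}$ | $K^{-0.5}$ | $K^{-0.44}$ | $K^{-0.30}$ |
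| $1$ | $K^{-1.28}$ | $K^{-1.51}$ | $K^{0.51}$ | $K^{-0.57}$ | $K^{-0.26}$ | $K^{-0.005}$ |

This proves the claim. $\square$

### E.2 Proof of Lemma 5

**(1) Directions of large variance.** Take $i=0$, $w_0=0$ and $v=A_0^{-1}w$. Since $\Sigma\preceq\kappa_0I$, we have $\|v\|^2\le2$. Claim 1 gives $\mathcal E_0\le\kappa_1$, so some value of the sketch satisfies $\|\hat F-F(v)\|\le\sqrt{\kappa_1}$. Put $w_1=\Sigma^{-1/2}\operatorname{Re}\hat F$. By (6) and (7) with $m=2$,

$$w=w_1+A_1v_1,\qquad\|v_1\|^2\le12 .$$

The vector $w_1$ is determined by $(u_*,\beta,\zeta_1,\dots,\zeta_K)$. It therefore belongs to a computable list of length $\exp(O(K\log K))$.

**(2) Directions of intermediate variance.** Now take $i=1$ and $v=v_1$. Put $t_x=\operatorname{Re}F(v_1)^\top\tilde x$. By (6) and (7) with $m=1$,

$$w^\top x=w_1^\top x+t_x+v_2^\top z_2,\qquad\|v_2\|\le6.\tag{10}$$

In particular, $|t_x|=|v_1^\top z_1-v_2^\top z_2|\le10$.

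We apply Lemma 3 in the space $(\mathbb R^{\mathcal A})^{\otimes K}$. Let $B_x$ be diagonal, with entry $\operatorname{Re}\hat F(\zeta_1,\dots,\zeta_K)^\top\tilde x$ at the sketch $(\zeta_1,\dots,\zeta_K)$. Let $\psi\in\mathbb R^{\mathcal A}$ be the vector of square roots of the probabilities of $\zeta$. Put

$$\phi=\psi^{\otimes K},\qquad H=\frac1K\sum_{l=1}^K(I-\psi\psi^\top)_l,$$

where the subscript indicates the tensor factor. Then $H$ lies in the space $\mathcal L$ of sums $\sum_lS_l$ with $S$ symmetric. This space has dimension $\mathrm{poly}(K)$.

We have $\phi^\top B_x\phi=t_x$ and $H\phi=0$, and $H\succeq I/K$ on $\phi^\perp$. So the decomposition in Lemma 3 holds with $r_x=0$ and

$$\mathbb E\|y_x\|^2\le K\,\mathbb E_x\operatorname{Var}_\zeta\big(\operatorname{Re}\hat F^\top\tilde x\big)\le K\mathcal E_1\lesssim K^{-0.005}.$$

Take $\mu=K^{-0.002}$ and $\nu=\alpha^2/s$. Since $\log D=O(K\log K)$, we get $R=O(K\log K)$. Thus a small space, depending only on $(w_1,u_*,\beta,u)$, contains a function that is bounded by $1$ and within $\alpha$ of $e^{\mathrm iut_x}$ in $L^2$.

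**(3) Combining the parts.** Multiply this function by $e^{\mathrm iu(\theta+w_1^\top x)}$ and by the approximation of $e^{\mathrm iuv_2^\top z_2}$ from Lemma 4. By (10), the product is within $3\alpha$ of $e^{\mathrm iuT}$ in $L^1$. Summing the spaces over all $(w_1,u_*,\beta,u)$ gives a small space. $\square$

## F Proof of Theorem 3

For $|t|\le1$, we have

$$|t|=\frac\pi2-\frac4\pi\sum_{u\text{ odd}}\frac{\cos ut}{u^2}.$$

Let $S_m$ be the partial sum over $u\le m$. Abel summation gives

$$\big||t|-S_m(t)\big|\le C\min\Big(\frac1m,\frac1{m^2|t|}\Big).$$

By Taylor's theorem, $S_K(T)$ is uniformly within $e^{-K}$ of a polynomial of degree $6K$ in $x$. We consider three cases.

- On the remainder of the partition, use this polynomial. The remainder has mass at most $\alpha$, so it contributes $O(\alpha/K)$ to the error.
- On a regular cell with $\mathbb P(|T|\le1/U_1)\le\alpha$, use the same polynomial. Its $L^1$ error is $O(\alpha/K+U_1/K^2)=O(\alpha/K)$.
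- On any other regular cell, add the terms with $K<u\le s$, approximated by Lemma 5. The $L^1$ error is $O(1/s+\alpha\sum_{u>K}u^{-2})=O(\alpha/K)$.

Thus a space of dimension $\exp(O(K\log K))$ approximates every neuron to error $O(K^{-1-c_0})$. By the triangle inequality, it approximates every member of $\mathcal H$ to the same error. Choosing $K=\Theta(\varepsilon^{-1/(1+c_0)})$ proves the theorem for any $c<c_0/(1+c_0)$. $\square$

## G Proofs of the Learning Guarantees

### G.1 Proof of Theorem 2

Let $D=\exp(C\varepsilon^{-1+c})$ and $n=\lceil CD\log(D/\varepsilon)/\varepsilon^2\rceil$. The predictor stores $n$ labeled examples, $n-1$ unlabeled examples, a random permutation and a random seed. On input $x$, it does the following.

1. It permutes the $2n$ inputs and runs Algorithm 1 with failure probability $\varepsilon$.
2. It minimizes the average loss on the labeled points over $\{p\in V:\|p\|_1\le3\}$, to accuracy $\varepsilon$, by the ellipsoid method.
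3. It outputs the fitted value at $x$, clipped to $[-2,2]$.

Clipping does not increase the loss, and it leaves the loss in $[0,4]$.

Suppose that $x$ comes from a fresh example. Condition on the seed and on the permuted list of all $2n$ examples with their labels. This fixes $V$. The training positions form a uniformly random half of the list, and the position of $x$ is uniform in the other half.

Round the clipped members of $V$ down to multiples of $\varepsilon$. Counting the cells of a hyperplane arrangement shows that there are at most $(Cn/\varepsilon)^{D}$ resulting vectors. By Hoeffding's inequality for sampling without replacement, the average losses on the two halves differ by $O(\varepsilon)$ uniformly over $V$, except with probability $\varepsilon$.

When Algorithm 1 succeeds, the fitted training loss is at most that of any fixed $h\in\mathcal H$ plus $3\varepsilon$. The expected test loss is therefore at most $\inf_h\mathbb E\ell(h(X),Y)+O(\varepsilon)$.

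By Markov's inequality, the stored data give excess loss $O(\varepsilon)$ with probability $\Omega(\varepsilon)$. Repeat the construction $O(\log(1/\delta)/\varepsilon)$ times, select the best predictor on a validation sample, and rescale $\varepsilon$. $\square$

### G.2 Proof of Theorem 1

We use the boosting scheme of [19]. Put $\varepsilon'=24\eta/\gamma+\varepsilon/2$. Let $\varphi(t)=e^{-t}$ for $t\ge0$, and $\varphi(t)=1-t$ for $t<0$. Start with $F=0$, and in each round set $\omega=-\varphi'(YF(X))\in(0,1]$. Estimate $\mathbb E\omega$ to accuracy $\varepsilon'/2$, and stop if the estimate is at most $3\varepsilon'/2$. When we stop, the test error of $\operatorname{sgn}F$ is at most $\mathbb E\omega\le2\varepsilon'$, as required.

Otherwise $\mathbb E\omega\ge\varepsilon'$, and we sample from the distribution reweighted by $\omega$ using rejection. Under this distribution, the margin condition fails with probability at most $\eta/\varepsilon'\le\gamma/24$. So $h$ has expected loss at most $\gamma/8$ for $\ell(p,y)=(\gamma-yp)_+$. Theorem 2 with accuracy $\gamma/8$ then gives a classifier $g$ with error at most $1/4$.

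Replace $F$ by $F+g/4$. By Taylor's theorem, $\mathbb E\varphi(YF(X))$ decreases by at least

$$\Big(\frac18-\frac{e^{1/4}}{32}\Big)\mathbb E\omega\ge\frac{\varepsilon'}{12}.$$

This potential starts at $1$ and stays nonnegative, so there are at most $12/\varepsilon'$ updates. A union bound over the rounds completes the proof. $\square$

### G.3 Proof of Corollary 1

For $t=w^\top x$, the function

$$h_w(x)=\tfrac13\big[(t+\gamma)_+-(t-\gamma)_+-\gamma\big]$$

belongs to $\mathcal H$ and equals $t/3$ clipped to $[-\gamma/3,\gamma/3]$. Under the loss $|p-\gamma y/3|$, its expected loss is at most $(2\gamma/3)\,\mathbb P(Yw^\top X<\gamma)$. Apply Theorem 2 with accuracy $2\gamma\varepsilon/3$ to obtain $f$. Predict a random sign whose mean is $3f(x)/\gamma$ clipped to $[-1,1]$. The test error is at most $3/(2\gamma)$ times the expected loss of $f$. $\square$

## H Proof of Proposition 1

**(1)** By the minimax theorem, the space approximates every member of $\mathcal H$ uniformly to error $\varepsilon$ on any finite set. Let $t$ be odd. Form a matrix whose rows are indexed by $x\in\{\pm(2t)^{-1/2}\}^{2t}$. Its columns are indexed by the vectors $w$ with exactly one nonzero entry, equal to $\pm t^{-1/2}$, in each consecutive pair of coordinates. Its entries are $\operatorname{sgn}(w^\top x)$.

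This is the $(2t,t)$ pattern matrix of the majority function. By [20], every matrix that is entrywise within $1/4$ of it has rank $\Omega(2^{k})$, where $k$ is the $1/3$-approximate degree of majority on $t$ bits. By [21], $k=\Omega(t)$.

Put $\gamma=1/(\sqrt2\,t)$. Each column equals $3h_w/\gamma$, with $h_w$ as in Appendix G.3. Taking the largest odd $t$ with $3\varepsilon/\gamma\le1/4$ gives dimension $2^{\Omega(1/\varepsilon)}$.

**(2)** We use the averaging construction for parities from [22]. Let $\chi_S$ be the parity on a set $S\subseteq[d]$ of size $2k\ge2$, and let $\sigma$ be uniform on $\{\pm1\}^S$. For $\xi\in\{\pm1\}^d$, summing by parts twice gives

$$\mathbb E_\sigma\big[\chi_S(\sigma)(\sigma^\top\xi_S)_+\big]=\pm\frac12\binom{2k-2}{k-1}4^{1-k}\,\chi_S(\xi).$$

Normalize by $x=\xi/\sqrt d$ and $w=\sigma/\sqrt{2k}$. Each of these $2^{d-1}-1$ parities is then computed by a member of $\mathcal H$ with margin $\Omega(d^{-3/2})$. The parities are orthogonal under the uniform distribution. By [23], weakly learning a class of $M$ orthogonal functions with tolerance $M^{-1/3}$ requires $\Omega(M^{1/3})$ statistical queries. Taking $d=\Theta(\gamma^{-2/3})$ proves the claim. $\square$
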